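\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\P{{\mathsf P}}
\def\E{{\mathsf E}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\er}{Erd\H{o}s--R\'{e}nyi}
\newcommand{\sa}{s_\mathrm{a}}
\newcommand{\su}{s_\mathrm{u}}
\newcommand{\AttrRich}{\textsc{AttrRich}}
\newcommand{\AttrSparse}{\textsc{AttrSparse}}

\title{A Short Proof of Efficient Exact Recovery\\ in Attributed Graph Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In attributed graph alignment, the $n$ users of two correlated graphs are matched with the help of publicly labeled attributes. Wang, Zhang, Wang, and Wang gave two polynomial-time algorithms for this task, together with a region in which they achieve exact alignment. For sparse graphs, their proof rests on a seeded alignment theorem of Mossel and Xu, which in turn uses concentration of multivariate polynomials. In this paper, we give a short, self-contained proof for the same algorithms with the same parameters. It uses only the union bound, Markov's inequality, and the Chernoff bound. We also show that the guarantee for the second algorithm needs one unstated condition, which holds automatically unless there are more than $\exp(n^{1/8})$ attributes.
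\end{abstract}

\section{Introduction}
Given two correlated graphs, one of which has been anonymized, the graph alignment problem asks which vertices correspond to each other. In the attributed version, introduced in~\cite{ZWWW}, users are also linked to attributes whose labels are known in both graphs. The information carried by a user is measured by two numbers: the expected number $mq\sa^2$ of attributes, and the expected number $np\su^2$ of user neighbors, that it has in both graphs.

A feasible region for polynomial-time algorithms was established by Wang, Zhang, Wang, and Wang~\cite{WZWW}. Their algorithm \AttrRich{} handles the regime $mq\sa^2=\Omega(\log n)$, and their algorithm \AttrSparse{} handles the regime $mq\sa^2=o(\log n)$. Each finds some anchor users from the attributes and then aligns the other users through the anchors, in the manner of seeded alignment~\cite{KL,YG}. The hard case arises when attribute information and user-user edges are both sparse, since a typical user may then have no anchor among its neighbors. In that case \AttrSparse{} calls a multi-hop algorithm of Mossel and Xu, and the proof in~\cite{WZWW} quotes their guarantee~\cite[Theorem~3]{MX}.

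Later work addresses related regimes. The subgraph counting algorithm in~\cite{WWW} tolerates vanishing correlation, but it needs polynomially many attributes and a factor $1+\epsilon$ above the threshold $\log n$. The seeded algorithms in~\cite{MWXY,FN} start from an alignment of nearly all vertices. These results therefore do not replace the Mossel--Xu theorem in the hard case.

In this paper, we prove the guarantees for both algorithms from first principles. The main simplification comes from using twice the fact that \emph{small sets of users span few edges}. A wrong pair of users with a high score would produce many short paths or cycles through these two users, and hence a small set with too many edges. For a correct pair, the same fact forces the neighborhoods shared by the two graphs to grow quickly, so they contain many anchors. Both arguments are deterministic. In the remaining cases, a single binomial estimate replaces the Kullback--Leibler expansions in~\cite{WZWW}.

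\section{Model}
We recall the attributed \er{} pair model $\mathcal{G}(n,p,\su;m,q,\sa)$ in the form used in~\cite{WZWW}.

\emph{\textbf{Graph generation.}} A base graph $G$ has $n$ users and $m$ attributes. Its edges are independent, with probability $p$ for a user-user pair and $q$ for a user-attribute pair. Attributes are never adjacent to each other. Each of $G_1$ and $G_2$ independently keeps each user-user edge of $G$ with probability $\su$ and each user-attribute edge with probability $\sa$. Relabeling the users of $G_2$ by a uniformly random permutation $\Pi^*$ gives $G_2'$. As in~\cite{WZWW}, the standing assumptions are
\[
p=o(1),\qquad q=o(1),\qquad \su=\Theta(1),\qquad \sa=\Theta(1).
\]

\emph{\textbf{Exact alignment.}} An algorithm achieves exact alignment with high probability (w.h.p.) if, on input $(G_1,G_2')$, it returns $\Pi^*$ with probability $1-o(1)$. By symmetry, the analysis takes $\Pi^*$ to be the identity, so that $G_2'=G_2$.

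\emph{\textbf{Other notation.}} We write
\[
a\triangleq mq\sa^2,\qquad d\triangleq np\su^2,\qquad D\triangleq np.
\]
For a graph $\Gamma$, the ball $B_\Gamma(i,k)$ is the set of users reachable from $i$ by at most $k$ user-user edges. We write $\Gamma-\{u,v\}$ for $\Gamma$ without the vertices $u$ and $v$, and $\Gamma-uv$ for $\Gamma$ without the edge $uv$. Logarithms are natural, and inequalities are asserted for all sufficiently large $n$.

\section{Main results}
We prove the following two statements, which are Theorems~1 and~2 of~\cite{WZWW}.

\begin{theorem}\label{thm:rich}
Suppose that $mq\sa^2=\Omega(\log n)$ and that, for a constant $\epsilon>0$,
\begin{equation}\label{eq:rich}
mq\sa^2+np\su^2\ge(1+\epsilon)\log n.
\end{equation}
Then the polynomial-time algorithm \AttrRich{}, with the parameters in~\eqref{eq:xy}, achieves exact alignment w.h.p.
\end{theorem}

\begin{theorem}\label{thm:sparse}
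Suppose that $mq\sa^2=o(\log n)$, that $np\su^2-\log n\to+\infty$, and that, for constants $\tau>0$ and $0<\beta<1/7$,
\begin{align}
mq\sa^2&\ge\frac{2\log n}{\tau\log(1/q)},\label{eq:tau}\\
mq\sa^2&\ge n^{-\beta}.\label{eq:beta}
\end{align}
Then the polynomial-time algorithm \AttrSparse{}, with $y$ as in~\eqref{eq:xy} and the parameters in~\eqref{eq:zl}, achieves exact alignment w.h.p.
\end{theorem}

Condition~\eqref{eq:beta} is not stated in~\cite{WZWW}, but the proof there uses it implicitly and the theorem is false without it. It follows from~\eqref{eq:tau} whenever $m\le\exp(n^{1/8})$. We verify these claims in Section~\ref{sec:beta}. The theorems are proved in Sections~\ref{sec:rich} and~\ref{sec:sparse}.

We now restate the algorithms. Each declares failure if it matches a user to two different users or does not end with a bijection.

\subsection{Algorithm \AttrRich{}}
\begin{itemize}
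\item \textbf{Step 1: Find anchors.} Let $C_{ij}$ count the attributes adjacent to user $i$ in $G_1$ and to user $j$ in $G_2'$. Match the pairs in $\mathcal{I}\triangleq\{(i,j):C_{ij}>x\}$.
\item \textbf{Step 2: Count adjacent anchors.} For unmatched users $i$ and $j$, let $W_{ij}$ count the pairs $(k,k')\in\mathcal{I}$ such that $ik$ is an edge of $G_1$ and $jk'$ is an edge of $G_2'$. Match $i$ to $j$ if $W_{ij}>y|\mathcal{I}|$.
\end{itemize}
For constants $\Delta_x\ge\max\{1,(3\log n)/a\}$ and $\Delta_y\ge2$, the thresholds are
\begin{equation}\label{eq:xy}
x=\frac{\Delta_x\,mq\sa^2}{\log(1/q)},\qquad y=\frac{\Delta_y\,p\su^2}{\log(1/p)}.
\end{equation}

\subsection{Algorithm \AttrSparse{}}
\begin{itemize}
\item \textbf{Step 1: Find anchors.} Match the pairs in $\mathcal{I}\triangleq\{(i,j):C_{ij}>z\}$.
\item \textbf{Step 2: Complete the alignment.} If $np>n^{1/7}$, run Step~2 of \AttrRich{}. Otherwise, run the algorithm in Section~\ref{sec:seeded}.
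\end{itemize}
The parameters are
\begin{equation}\label{eq:zl}
z=(1+\tau)mq\sa^2,\qquad l=\left\lfloor\frac{6\log n}{7\log(np)}\right\rfloor,\qquad \eta=4^{2l+2}n^{-2/7}.
\end{equation}

\subsection{The seeded subroutine {\cite[Algorithm~3]{MX}}}\label{sec:seeded}
\begin{itemize}
\item \textbf{First pass.} For unmatched users $u$ and $v$, a user neighbor $i$ of $u$ in $G_1$, and a user neighbor $j$ of $v$ in $G_2'$, let
\[
\lambda^{u,v}_{i,j}\triangleq\min_{u',v'}\Big|\mathcal{I}\cap\Big(B_{G_1-\{u,u'\}}(i,l)\times B_{G_2'-\{v,v'\}}(j,l)\Big)\Big|.
\]
The minimum runs over the users for which the balls are defined, that is, $u'\ne i$ and $v'\ne j$. Call $(i,j)$ a \emph{witness} for $(u,v)$ if $\lambda^{u,v}_{i,j}\ge\eta|\mathcal{I}|$. Match $u$ to $v$ if $(u,v)$ has at least $\log n/\log\log n-1$ witnesses.
\item \textbf{Second pass.} Match two remaining users $u$ and $v$ if, before this pass, a neighbor of $u$ in $G_1$ was matched to a neighbor of $v$ in $G_2'$.
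\end{itemize}

\begin{remark}[Complexity]
The counts $C_{ij}$ and $W_{ij}$ take $O(n^2m+n^3)$ time, and the subroutine needs polynomially many breadth-first searches. Both algorithms therefore run in polynomial time.
\end{remark}

\section{Discussion}
\subsection{Comparison to the existing proof}
The proof in~\cite{WZWW} consists of eleven lemmas together with~\cite[Theorem~3]{MX}. That theorem is proved using probabilistic estimates for the growth of neighborhoods, and it controls the witnesses of wrong pairs with Vu's concentration inequality for multivariate polynomials~\cite{Vu}. Here the growth of neighborhoods and the bound on witnesses both come from one union bound on edge counts (Lemma~\ref{lem:edges}). The only exploration argument left is a short recursion (Lemma~\ref{lem:overlap}). No result of~\cite{WZWW} or~\cite{MX} is assumed.

Several ideas are inherited. Our treatment of Theorem~\ref{thm:rich} and of the case $np>n^{1/7}$ keeps the outline of~\cite{WZWW}, but dispenses with the conditioning on error events and with the divergence expansions. Similar one-hop Chernoff estimates appear in~\cite{FN}. Treating low-degree users separately, and bounding the overlap of two distant balls by exploring them layer by layer, follow~\cite{MX}. The facts that low-degree vertices lie far apart, and that large degrees and few spanned edges imply expansion, are standard in the study of Hamilton cycles in random graphs~\cite{FK}.

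\subsection{The role of condition~\eqref{eq:beta}}\label{sec:beta}
Condition~\eqref{eq:tau} gives $m\ge a/q\ge q^{-1/2}$, and substituting this back gives $a\ge\log n/(\tau\log m)$. Hence~\eqref{eq:beta} holds with $\beta=1/8$ whenever $m\le\exp(n^{1/8})$. In particular, it is no restriction when $m$ is polynomial in $n$.

The proof of~\cite[Lemma~8]{WZWW} asserts that $\P(C_{ii}\ge z)\ge n^{-1/9}$. Since $\P(C_{ii}\ge z)\le\P(C_{ii}\ge1)\le a$, this already requires $a\ge n^{-1/9}$. The requirement goes unnoticed there because a tail bound for integer thresholds is applied to $z$, which may be far below $1$.

Finally, Theorem~\ref{thm:sparse} fails for $\beta=1/7$. Take $\su=\sa=\tau=1$, $p=2n^{-6/7}$, $q=e^{-n}$, and $m=\lceil n^{-1/7}e^n\rceil$. All the other hypotheses hold, and $np>n^{1/7}$. With probability at least $(1-a)(1-pa)^{n-1}\to e^{-2}$, neither user $1$ nor any of its user neighbors has an attribute. In that case user $1$ is unmatched in Step~1 and $W_{1j}=0$ for every $j$, so \AttrSparse{} fails.

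\section{Proof of Theorem~\ref{thm:rich}}\label{sec:rich}
Both steps count common neighbors among vertices whose correspondence is known, first the attributes and then the anchors. One lemma therefore covers both. All lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:count}
Let $\theta=o(1)$ and $0<s\le1$, and let $\Delta>0$ be a constant. Put $\mu=N\theta s^2$ and $t=\Delta\mu/\log(1/\theta)$. Then, uniformly in $N$,
\[
\P\big(\Bin(N,\theta s^2)\le t\big)\le e^{-(1-o(1))\mu},\qquad
\P\big(\Bin(N,\theta^2s^2)>t\big)\le e^{-(\Delta-o(1))\mu}.
\]
\end{lemma}

\textbf{Step 1.} Define the error event and the set of anchors by
\[
\mathcal{E}_1\triangleq\{C_{ij}>x\text{ for some }i\ne j\},\qquad S\triangleq\{i:C_{ii}>x\}.
\]
We have $C_{ii}\sim\Bin(m,q\sa^2)$, and $C_{ij}\sim\Bin(m,q^2\sa^2)$ for $i\ne j$. Since $\Delta_xa\ge3\log n$, Lemma~\ref{lem:count} gives $\P(\mathcal{E}_1)\le n^{-1+o(1)}$. The same lemma and Markov's inequality show that, w.h.p.,
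\begin{equation}\label{eq:left}
n-|S|\le(n\log n)\,e^{-(1-o(1))a}=o(n),
\end{equation}
where the last step uses $a=\Omega(\log n)$.

\textbf{Step 2.} Outside $\mathcal{E}_1$ we have $\mathcal{I}=\{(i,i):i\in S\}$. We analyze Step~2 as if it always received this set, which changes the error probability by at most $\P(\mathcal{E}_1)$. The set $S$ is independent of the user-user edges. Given $S$, we therefore have $W_{ii}\sim\Bin(|S|,p\su^2)$ and $W_{ij}\sim\Bin(|S|,p^2\su^2)$ for distinct $i,j\notin S$. By Lemma~\ref{lem:count} with $\Delta=\Delta_y\ge2$ and the union bound,
\begin{equation}\label{eq:onehop}
\P(\text{Step 2 errs}\mid S)\le\xi+\xi^2,\qquad\text{where }\xi=(n-|S|)\,e^{-(1-o(1))|S|p\su^2}.
\end{equation}
Under~\eqref{eq:left} and~\eqref{eq:rich}, we get $\xi\le(n\log n)\,e^{-(1-o(1))(a+d)}\le n^{-\epsilon+o(1)}$. This proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sparse}}\label{sec:sparse}
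\textbf{Step 1.} Now define
\[
\mathcal{E}_2\triangleq\{C_{ij}>z\text{ for some }i\ne j\},\qquad S\triangleq\{i:C_{ii}>z\}.
\]
Each user lies in $S$ with probability $\alpha\triangleq\P(C_{11}>z)$, independently of the other users and of the user-user edges.

\begin{lemma}\label{lem:anchors}
We have $\P(\mathcal{E}_2)=o(1)$ and $\alpha\ge n^{-\beta-o(1)}$. Moreover, $\alpha n/3\le|S|\le3\alpha n$ w.h.p.
\end{lemma}

As before, we may therefore run Step~2 with $\mathcal{I}=\{(i,i):i\in S\}$.

\textbf{Step 2 when $np>n^{1/7}$.} The bound~\eqref{eq:onehop} holds for any set $S$ independent of the user-user edges. By Lemma~\ref{lem:anchors}, $|S|p\su^2\ge n^{1/7-\beta-o(1)}$ w.h.p., and then $\xi=o(1)$.

\textbf{Step 2 when $np\le n^{1/7}$.} In this case, $G$, $G_1$, and $G_2$ denote the graphs induced on the users. Let $H\triangleq G_1\cap G_2$, whose edges are independent with probability $p\su^2$. Call a user \emph{light} if its degree in $H$ is at most $d/10$, and \emph{heavy} otherwise. Let $K$ be the subgraph of $H$ induced on the heavy users.

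Write $D=n^\delta$, so that $\delta\le1/7$, and put $r\triangleq\lfloor1/(6\delta)\rfloor$. Since $D\ge d\ge\log n$, we have $1\le r<l=o(\log n)$. Since $l\ge6$, we also have $l\ge\frac67(l+1)>36/(49\delta)$. Thus
\begin{equation}\label{eq:scales}
n^{36/49}\le D^l\le n^{6/7},\qquad D^{r+1}\ge n^{1/6},\qquad \eta n=16^{l+1}n^{5/7}=n^{35/49+o(1)}.
\end{equation}
The next four lemmas are stated for this case.

\begin{lemma}[Small sets span few edges]\label{lem:edges}
W.h.p., every set of $k$ users spans in $G$ at most $(1+3\delta/2)k$ edges if $k\le n^{1/7}$, and at most $3k$ edges if $k\le n^{3/4}$.
\end{lemma}

\begin{lemma}[Light users are far apart]\label{lem:light}
W.h.p., $H$ has no isolated user, and any two light users are at distance at least $3$ in $G$.
\end{lemma}

\begin{lemma}[Distant balls overlap little]\label{lem:overlap}
W.h.p., for every graph $\Gamma$ of the form $G-\{u,v\}$ or $G-uv$, and all users $i,j$ at distance more than $2r$ in $\Gamma$,
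\[
|B_\Gamma(i,l)\cap B_\Gamma(j,l)|\le\eta n/8.
\]
\end{lemma}

\begin{lemma}[Anchors are evenly spread]\label{lem:spread}
Consider $O(n^4)$ sets of users determined by the user-user edges. W.h.p., each of these sets $A$ satisfies $|A\cap S|<\eta|S|$ if $|A|\le\eta n/8$, and $|A\cap S|\ge\eta|S|$ if $|A|\ge8\eta n$.
\end{lemma}

We apply Lemma~\ref{lem:spread} to the intersections in Lemma~\ref{lem:overlap} and to all the balls $B_{K-\{u,u',v'\}}(i,l)$. Assume that the conclusions of the four lemmas hold. The rest of the proof is deterministic.

\emph{\textbf{The first pass matches no wrong pair.}} Fix unmatched users $u\ne v$, and let $L\triangleq2r+2$. An \emph{ear} is a subgraph of $G$ with at most $L$ edges that is either a path from $u$ to $v$ or a cycle through $u$ or $v$. We claim that if $(i,j)$ is a witness for $(u,v)$, then each of the edges $ui$ and $vj$ lies on an ear.
\begin{itemize}
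\item Suppose $i\ne v$ and $j\ne u$. Take $u'=v$ and $v'=u$ in the definition of $\lambda^{u,v}_{i,j}$. It follows that the balls of radius $l$ around $i$ and $j$ in $G-\{u,v\}$ share at least $\eta|S|$ anchors. By Lemmas~\ref{lem:overlap} and~\ref{lem:spread}, this graph has a path of length at most $2r$ from $i$ to $j$. Adding $ui$ and $vj$ gives an ear.
\item Suppose $i=v$; the case $j=u$ is symmetric. The edge $ui$ is itself an ear. Take $u'=j$ and any $v'\ne j$. Then neither ball uses the edge $vj$, so the same lemmas give a path of length at most $2r$ from $v$ to $j$ in $G-vj$. Adding $vj$ gives an ear.
\end{itemize}

Now start from the two vertices $u$ and $v$, and keep adding ears that contain a new edge for as long as possible. Each ear adds at most $L-1$ vertices. It adds more edges than vertices, because it begins and ends at vertices already present. After $29$ ears we would have at most $29L\le n^{1/7}$ vertices, and the edges would outnumber the vertices by at least $27$. But $\delta L\le\frac13+\frac27=\frac{13}{21}$, so Lemma~\ref{lem:edges} limits this excess to
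\[
\tfrac32\,\delta\cdot29L\le29\cdot\tfrac{13}{14}<27.
\]
Hence at most $28$ ears cover the edges of all ears. Each has at most two edges at $u$ and two at $v$. By the claim, $(u,v)$ has at most $56^2$ witnesses, so it is not matched.

\emph{\textbf{The first pass matches every heavy user outside $S$.}} By Lemma~\ref{lem:light}, no user has two light neighbors, so $K$ has minimum degree at least $d/10-1$. Let $u\notin S$ be heavy, and let $i$ be a neighbor of $u$ in $K$. We show that $(i,i)$ is a witness for $(u,u)$.

Fix $u',v'\ne i$, and let $B_k$ be the ball of radius $k$ around $i$ in $K-\{u,u',v'\}$. This graph has minimum degree at least $d/10-4\ge d/12$, so $B_{k+1}$ spans at least $d|B_k|/24$ edges. By Lemma~\ref{lem:edges}, either $|B_{k+1}|>n^{3/4}$ or $|B_{k+1}|\ge d|B_k|/72$. Using~\eqref{eq:scales}, $d=\Theta(D)$, and $l=o(\log n)$, we obtain
\[
|B_l|\ge\min\{n^{3/4},(d/72)^l\}\ge n^{36/49-o(1)}\ge8\eta n.
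\]
By Lemma~\ref{lem:spread}, $B_l$ contains at least $\eta|S|$ anchors. It is contained in both balls in the definition of $\lambda^{u,u}_{i,i}$, and $u',v'$ were arbitrary, so $(i,i)$ is a witness. Thus $(u,u)$ has at least $d/10-1\ge\log n/\log\log n-1$ witnesses and is matched.

\emph{\textbf{The second pass matches the rest.}} Every remaining user is light. By Lemma~\ref{lem:light}, it has a neighbor in $H$, and that neighbor is heavy and hence already matched. So the user is matched to itself. Two distinct light users have no common neighbor in $G$, so they are not matched to each other. This proves the theorem.\hfill$\square$

\section{Proof of Lemmas}\label{sec:lemmas}
We first record the Chernoff bound in the forms we need. Let $X$ be a sum of independent Bernoulli variables with $\E X=\mu$. Then $\E\,b^X\le e^{(b-1)\mu}$ for every $b>0$. For $t>0$, Markov's inequality with $b=t/\mu$ gives
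\begin{equation}\label{eq:ch1}
\P(X\ge t)\le e^{-\mu}(e\mu/t)^t\quad\text{if }t\ge\mu,\qquad
\P(X\le t)\le e^{-\mu}(e\mu/t)^t\quad\text{if }t\le\mu.
\end{equation}
The choices $b=e$ and $b=1/e$ give
\begin{equation}\label{eq:ch2}
\P(X\ge2\mu+t)\le e^{-t},\qquad \P(X\le\mu/2-t)\le e^{-t}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:count}}
We may assume $\mu>0$. Let $c\triangleq t/\mu=\Delta/\log(1/\theta)$. Then $\theta\le c=o(1)$, so $\theta\mu\le t\le\mu$, and
\[
(e\mu/t)^t=e^{\kappa\mu},\qquad\text{where }\kappa\triangleq c\log(e/c)=o(1).
\]
The two binomials have means $\mu$ and $\theta\mu$. By~\eqref{eq:ch1}, the two probabilities are at most $e^{-(1-\kappa)\mu}$ and $\theta^te^{\kappa\mu}=e^{-(\Delta-\kappa)\mu}$, respectively.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:anchors}}
For $i\ne j$, the mean of $C_{ij}$ is $qa\le qz$. By~\eqref{eq:ch1} and~\eqref{eq:tau},
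\[
\P(\mathcal{E}_2)\le n^2(eq)^z=n^2e^{-(1-o(1))(1+\tau)a\log(1/q)}\le n^{-2/\tau+o(1)}.
\]
Next let $k\triangleq\lfloor z\rfloor+1$, which is at most $m$ because $q=o(1)$. Then
\[
\alpha\ge\P(C_{11}=k)\ge\Big(\frac mk\Big)^k\Big(\frac am\Big)^k\Big(1-\frac am\Big)^m\ge\Big(\frac ak\Big)^ke^{-2a}.
\]
If $z<1$, then $(a/k)^k=a\ge n^{-\beta}$. If $z\ge1$, then $k\le2z$, so $(a/k)^k\ge(2+2\tau)^{-2z}=e^{-O(a)}$. Since $a=o(\log n)$, both cases give $\alpha\ge n^{-\beta-o(1)}$. The bounds on $|S|$ follow from~\eqref{eq:ch2} with $t=\alpha n/6$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:edges}}
Let $\gamma>0$, suppose $2kp\le1$, and put $h\triangleq\lceil(1+\gamma)k\rceil$. The probability that some $k$ users span at least $h$ edges is at most
\[
\binom nk\binom{\binom k2}{h}p^h
\le\Big(\frac{en}k\Big)^k\Big(\frac{ek^2p}{2h}\Big)^h
\le\Big(\frac{en}k\Big)^k(2kp)^{(1+\gamma)k}
=\big[2eD(2kp)^\gamma\big]^k.
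\]
For $k\le n^{1/7}$ and $\gamma=3\delta/2$, we have $kp\le n^{-5/7}$, so the bracket is $O(D\cdot D^{-15/14})=o(1)$. For $k\le n^{3/4}$ and $\gamma=2$, we have $kp\le n^{-3/28}$, so the bracket is $O(n^{1/7-3/14})=o(1)$. In both cases the sum over $k\ge1$ is $o(1)$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:light}}
The expected number of isolated users in $H$ is at most $ne^{1-d}=o(1)$.

Fix distinct users $u,v,w$. The number of neighbors of $u$ in $H$ outside $\{u,v,w\}$ is binomial with mean between $d-3$ and $d$. By~\eqref{eq:ch1}, it is at most $d/10$ with probability at most $e^{3-d}(10e)^{d/10}\le e^{3-2d/3}$. This count, the corresponding count for $v$, and the edges within $\{u,v,w\}$ are independent. So the expected number of pairs of light users at distance at most $2$ in $G$ is at most
\[
(n^2p+n^3p^2)\,e^{6-4d/3}=O(nd^2e^{-4d/3})=O(d^2e^{-d/3})=o(1),
\]
where we used $n\le e^d$.\hfill$\square$

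\subsection{Proof of Lemma~\ref{lem:overlap}}
Let $M\triangleq4D$. By~\eqref{eq:ch2}, a given user has degree at least $M-1$ in $G$ with probability at most $e^{1-2D}\le e/n^2$. So w.h.p. every ball of radius $1$ has at most $M$ users, and every ball of radius $k$ has at most $M^k$.

Fix the deleted vertices or edge, the users $i$ and $j$, and an integer $k$ with $r\le k<l$. Partition the users of $\Gamma$ into the set $J_k\triangleq B_\Gamma(i,k)\cap B_\Gamma(j,k)$, the sets $P\triangleq B_\Gamma(i,k)\setminus J_k$ and $Q\triangleq B_\Gamma(j,k)\setminus J_k$, and the remainder $R$. Let $Y$ be the number of edges between $P$ and $Q$, plus the number of users in $R$ with a neighbor in each of $P$ and $Q$. A user of $J_{k+1}$ that is not within distance $1$ of $J_k$ is within distance $1$ of both $P$ and $Q$. It is thus an endpoint of one of these edges or one of these users of $R$. Hence, under the degree bound,
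\[
|J_{k+1}|\le M|J_k|+2Y.
\]

Breadth-first search determines the partition by examining only the pairs with an endpoint within distance $k-1$ of $i$ or $j$. Every edge it finds lies inside one of the two balls, so none joins two of the sets $P,Q,R$. Given the outcome of the search, $Y$ is therefore a sum of independent Bernoulli variables with mean at most $|P||Q|(p+np^2)\le2|P||Q|D^2/n$. By~\eqref{eq:ch2} and the union bound, w.h.p.
\[
Y\le4|P||Q|D^2/n+10\log n
\]
for all of the at most $n^5$ choices of $(\Gamma,i,j,k)$. Together with $|P|,|Q|\le M^k$, this gives
\[
|J_{k+1}|\le M|J_k|+\frac{M^{2k+2}}{2n}+20\log n.
\]
If $i$ and $j$ are at distance more than $2r$, then $J_r$ is empty. Iterating from $k=r$ and using~\eqref{eq:scales}, we conclude that
\[
|J_l|\le\frac{M^{2l}}n+40M^{l-r-1}\log n
\le16^ln^{5/7}+40\cdot4^ln^{29/42}\log n\le\frac{\eta n}8,
\]
since $16^ln^{5/7}=\eta n/16$ and $29/42<5/7$.\hfill$\square$

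\subsection{Proof of Lemma~\ref{lem:spread}}
Given the user-user edges, $|A\cap S|\sim\Bin(|A|,\alpha)$. By~\eqref{eq:ch2} and the union bound, w.h.p. all the given sets satisfy
\[
\alpha|A|/2-10\log n\le|A\cap S|\le2\alpha|A|+10\log n.
\]
By Lemma~\ref{lem:anchors} and~\eqref{eq:scales}, $\alpha\eta n\ge n^{4/7}$, and w.h.p. $\alpha\eta n/3\le\eta|S|\le3\alpha\eta n$. If $|A|\le\eta n/8$, then $|A\cap S|\le\alpha\eta n/4+10\log n<\eta|S|$. If $|A|\ge8\eta n$, then $|A\cap S|\ge4\alpha\eta n-10\log n\ge\eta|S|$.\hfill$\square$

\begin{thebibliography}{10}
\bibitem{ZWWW} N.~Zhang, Z.~Wang, W.~Wang, and L.~Wang, ``Attributed graph alignment,'' arXiv:2102.00665.
\bibitem{WZWW} Z.~Wang, N.~Zhang, W.~Wang, and L.~Wang, ``On the feasible region of efficient algorithms for attributed graph alignment,'' \emph{IEEE Trans. Inf. Theory}, 2024; arXiv:2201.10106.
\bibitem{KL} N.~Korula and S.~Lattanzi, ``An efficient reconciliation algorithm for social networks,'' \emph{Proc. VLDB Endowment}, 2014.
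\bibitem{YG} L.~Yartseva and M.~Grossglauser, ``On the performance of percolation graph matching,'' in \emph{Proc. ACM Conf. Online Social Networks}, 2013.
\bibitem{MX} E.~Mossel and J.~Xu, ``Seeded graph matching via large neighborhood statistics,'' \emph{Random Structures \& Algorithms}, 2020; arXiv:1807.10262.
\bibitem{WWW} Z.~Wang, W.~Wang, and L.~Wang, ``Efficient algorithms for attributed graph alignment with vanishing edge correlation,'' in \emph{Proc. Conf. Learning Theory}, 2024; arXiv:2308.09210.
\bibitem{MWXY} C.~Mao, Y.~Wu, J.~Xu, and S.~H. Yu, ``Random graph matching at Otter's threshold via counting chandeliers,'' arXiv:2209.12313.
\bibitem{FN} N.~Fraiman and M.~Nisenzon, ``Exact recovery for seeded graph matching,'' arXiv:2602.06832.
\bibitem{Vu} V.~H. Vu, ``Concentration of non-Lipschitz functions and applications,'' \emph{Random Structures \& Algorithms}, 2002.
\bibitem{FK} A.~Frieze and M.~Karo\'nski, \emph{Introduction to Random Graphs}. Cambridge University Press, 2015.
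\end{thebibliography}

\end{document}
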